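# An R-quadratically convergent descent–extrapolation method for nonsmooth monotone variational inequalities with subanalytic data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We modify the gap function descent method of Panicucci, Pappalardo and Passacantando by adding a regularization term and an extrapolation step. No derivatives are used. For a solvable variational inequality with a locally Lipschitz monotone operator, the whole sequence converges, even on an unbounded domain. If the graph of the operator is also subanalytic, the convergence is R-quadratic, and accuracy $\varepsilon$ costs $O(\log\log(1/\varepsilon))$ operator evaluations and projections, in exact arithmetic and with constants depending on the problem. No nonsingularity, error bound, strict complementarity or uniqueness of the solution is assumed. With a different inner solver, the same rate holds for continuous subanalytic operators, provided that the problem is monotone and solvable or the domain is bounded. For deterministic methods, the order $\log\log(1/\varepsilon)$ is optimal and subanalyticity cannot be omitted.

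**Keywords.** Nonsmooth variational inequality, gap function, descent method, subanalytic map, degenerate solution, quadratic convergence.

**AMS Subject classification.** 90C33, 65K15, 90C56, 32B20.

## 1 Introduction

Given a closed convex set $X\subseteq\mathbb R^n$ and a map $F:X\to\mathbb R^n$, we consider the variational inequality (VI)

$$\text{find } x^*\in X \text{ such that }\quad \langle F(x^*),x-x^*\rangle\ge0\qquad\forall\,x\in X. \tag{1}$$

Systems of equations, complementarity problems and many equilibrium models have this form; see [8].

A gap function turns (1) into a minimization problem [9]. Building on [13, 24], Panicucci, Pappalardo and Passacantando [19] minimize a family of gap functions with an Armijo line search that uses only values of $F$ and projections. Their main theorem says that all cluster points solve VI when $F$ is monotone and locally Lipschitz and $X$ is bounded. They leave the rate of convergence open. The approach was extended to nonsmooth equilibrium problems in [2], and it was combined with regularization in [14]. Among other methods based on values of $F$, cutting plane methods reduce the dual gap of a bounded monotone problem to $\varepsilon$ with $O(\log(1/\varepsilon))$ evaluations in fixed dimension [18].

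The faster rates that we know for general nonsmooth problems require regularity at the solution. The Newton method of [12] assumes semismoothness and local strong monotonicity. The methods of [4, 11] allow nonisolated solutions, but they use generalized derivatives, a Lipschitzian error bound and further structure along the solution set. The recent results of [15] use the Jacobian of $F$ and a Hölderian error bound. Superlinear convergence without derivatives is proved in [20] for scalar and certain composite semismooth equations, and in [23] under assumptions that include strict differentiability at the solution. Without regularity, even Newton's method for $F(x)=x^3$ converges only linearly.

In this paper we replace regularity of the solution by subanalyticity of the data, which can usually be read from the formulas defining $F$ and $X$. For a modification of the method in [19] we prove the following.

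- Under the assumptions of [19], with boundedness of $X$ weakened to solvability, the whole sequence converges to the solution nearest to the starting point (Theorem 4.1).
- If the data are also subanalytic, the convergence is R-quadratic with a bounded number of evaluations per iteration, however degenerate the solution is (Theorem 4.2). The original method can need order $\varepsilon^{-2}$ line searches on such a problem (Example 5.1), whereas the new one needs $O(\log\log(1/\varepsilon))$ evaluations.
- With a different inner solver, the rate for subanalytic data needs only continuity in place of Lipschitz continuity. If $X$ is bounded, it does not need monotonicity either (Theorem 4.2).

Several ingredients are classical. The first statement is a Tikhonov regularization argument, and the inner descent is of the type studied in [13, 14]. Making a path regular by a generic perturbation is the idea of probability-one homotopies [5]. Extrapolation in a fractional power of the path parameter is the power series endgame of Morgan, Sommese and Wampler [17] for analytic systems, which is the closest precedent of our technique. Related reparametrizations of central paths appear in [1, 22], and deflation [16] restores quadratic convergence at isolated singular zeros of polynomial systems. Our contribution is Theorem 4.2. There the operator is nonsmooth and known only through its values, the solutions may be nonisolated, and none of the exponents of the problem is given to the method.

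We now fix the notation. The norm is Euclidean, $\Pi$ is the projection onto $X$, and $S$ is the solution set of VI. The natural residual

$$r(x)=\|x-\Pi(x-F(x))\|,\qquad x\in X,$$

vanishes exactly on $S$. A subset of $\mathbb R^d$ is *subanalytic* if, near each point of $\mathbb R^d$, it is the projection of a bounded semianalytic set. Each statement below specifies which of the following assumptions it uses.

**(A1)** *$X$ is nonempty, closed and convex, and $F$ is continuous on $X$.*

**(A2)** *$F$ is locally Lipschitz on $X$.*

**(A3)** *$F$ is monotone on $X$, and $S\neq\emptyset$.*

**(A4)** *$X$ is bounded.*

**(A5)** *The graph $\{(x,F(x)):x\in X\}$ is subanalytic in $\mathbb R^{2n}$.*

The hypotheses of [19] imply (A1)–(A4). Under (A1) and (A3) the set $S$ is closed and convex [8]. Assumption (A5) holds, for instance, if $X$ is semialgebraic and $F$ is obtained by composing finitely many analytic functions, maxima, minima and positive rational powers. Both test problems of [19] satisfy it.

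## 2 Gap functions

Fix $x^0\in X$. For $\alpha\in(0,1)$ and $\|\xi\|\le1$, put $c=x^0+\alpha\xi$ and consider the VI with operator $F(x)+\alpha(x-c)$. Its normal map [21] is

$$H_\xi(\alpha,z)=F(\Pi z)+\alpha(\Pi z-x^0-\alpha\xi)+z-\Pi z,\qquad z\in\mathbb R^n. \tag{2}$$

One value of $H_\xi$ costs one projection and one evaluation of $F$. Approximate zeros of $H_\xi$ give approximate solutions of (1).

**Lemma 2.1.** *Assume (A1) and at least one of (A3), (A4). There are a constant $C_0$ and a closed ball $K$ centered at $x^0$ such that, whenever $\alpha\in(0,1)$, $\|\xi\|\le1$ and $\|H_\xi(\alpha,z)\|\le\alpha^2$, we have*

$$z\in K,\qquad r(\Pi z)\le C_0\alpha .$$

*Under (A3) we also have $\|\Pi z-x^0\|\le\operatorname{dist}(x^0,S)+4\alpha$.*

**Proof.** Let $x=\Pi z$ and $c'=x^0+\alpha\xi+H_\xi(\alpha,z)/\alpha$. Then $\|c'-x^0\|\le2\alpha$ and

$$F(x)+\alpha(x-c')+z-x=0. \tag{3}$$

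Suppose that (A3) holds, and let $\bar x$ be the point of $S$ nearest to $x^0$. We have $\langle z-x,\bar x-x\rangle\le0$ and $\langle F(x),\bar x-x\rangle\le\langle F(\bar x),\bar x-x\rangle\le0$. Hence (3) gives $\langle x-c',\bar x-x\rangle\ge0$, so that $\|x-c'\|\le\|\bar x-c'\|$. This proves the last assertion.

Under either (A3) or (A4), therefore, $x$ lies in a fixed compact subset of $X$. By (3) and continuity, $z$ lies in a fixed ball. Finally,

$$r(x)=\|\Pi z-\Pi(x-F(x))\|\le\|z-x+F(x)\|=\alpha\|x-c'\|\le C_0\alpha .\qquad\square$$

To compute such points we use the gap function of [9] for the regularized operator. With $\omega(x)=\frac\alpha2\|x-c\|^2$, it is

$$\psi(x)=\max_{y\in X}\Big[\langle F(x)+\alpha(x-c),x-y\rangle-\frac\alpha2\|x-y\|^2\Big]=\max_{y\in X}\big[\langle F(x),x-y\rangle+\omega(x)-\omega(y)\big].$$

The maximum is attained at $y(x)=\Pi(c-F(x)/\alpha)$.

**Theorem 2.2.** *Assume (A1) and (A3). Let $x\in X$, $d=y(x)-x$ and $t\in(0,1]$. Then*

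$$\psi(x)\ge\frac\alpha2\|d\|^2,\qquad \psi(x+td)\le(1-t)\psi(x)+\frac{\|F(x+td)-F(x)\|^2}{2\alpha}. \tag{4}$$

**Proof.** Write $y=y(x)$. The function maximized in the definition of $\psi$ is $\alpha$-strongly concave, so

$$\langle F(x),y-w\rangle+\omega(y)-\omega(w)\le-\frac\alpha2\|y-w\|^2\qquad\forall\,w\in X. \tag{5}$$

The choice $w=x$ gives the first inequality.

Let $x_t=x+td$ and $\Delta=F(x_t)-F(x)$. For $w\in X$,

$$\begin{aligned}\langle F(x_t),x_t-w\rangle+\omega(x_t)-\omega(w)={}&\big[\langle F(x),x_t-y\rangle+\omega(x_t)-\omega(y)\big]+\langle\Delta,x_t-y\rangle\\&+\big[\langle F(x),y-w\rangle+\omega(y)-\omega(w)+\langle\Delta,y-w\rangle\big].\end{aligned}$$

The first bracket is at most $(1-t)\psi(x)$ by convexity of $\omega$. The middle term equals $-(1-t)\langle\Delta,d\rangle$, which is nonpositive by monotonicity. By (5), the last bracket is at most $\|\Delta\|^2/(2\alpha)$. Maximizing over $w$ completes the proof. $\square$

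This leads to the following procedure, whose line search is that of [19].

**Descent procedure** (data: $\alpha$, $\xi$, a point $u\in X$, a tolerance $\tau>0$, and $\beta,\gamma\in(0,1)$)

1. (Stopping criterion) Compute $y=y(u)$. If $\|F(y)-F(u)\|\le\tau$, return $z=y+\alpha(c-y)-F(u)$.
2. (Line search) Find the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ such that $\psi(u+t(y-u))\le(1-\beta t)\psi(u)$. Replace $u$ by $u+t(y-u)$ and go to step 1.

**Corollary 2.3.** *Under (A1)–(A3), the descent procedure is finite and its output satisfies $\|H_\xi(\alpha,z)\|\le\tau$.*

**Proof.** By monotonicity, $\psi(x)\ge\langle F(x^0),x-x^0\rangle+\omega(x)-\omega(x^0)$, so $\psi$ has bounded level sets. By the first inequality in (4), the segments $[u,y(u)]$ with $u$ in the initial level set lie in a compact subset of $X$. Let $L\ge1$ be a Lipschitz constant of $F$ on this subset. Then (4) gives

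$$\psi(u+t(y-u))\le\big(1-t+L^2t^2/\alpha^2\big)\psi(u).$$

Thus each line search ends with

$$t\ge\gamma(1-\beta)\alpha^2/L^2, \tag{6}$$

and $\psi(u)$ decreases geometrically. Since $\|F(y)-F(u)\|^2\le2L^2\psi(u)/\alpha$, the procedure stops.

The vector $z-y=\alpha(c-F(u)/\alpha-y)$ is normal to $X$ at $y$. Hence $\Pi z=y$ and $H_\xi(\alpha,z)=F(y)-F(u)$. $\square$

**Remark 2.1.** A point with $\|H_\xi(\alpha,z)\|\le\tau$ can be found with finitely many evaluations under the weaker assumptions of Lemma 2.1. The regularized VI has a solution $x$, because its operator is continuous and either it is strongly monotone or $X$ is compact [8, Chapter 2]. Then $x-F(x)-\alpha(x-c)$ is a zero of the continuous map $H_\xi(\alpha,\cdot)$. Testing the points of $\mathbb Q^n$ in a fixed order therefore succeeds after finitely many trials. We call this the *search procedure*. Any other finite procedure meeting the tolerance may replace it.

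## 3 Extrapolation

In this section we show how to pass from $\alpha$ to $\alpha^2$ with a number of evaluations independent of $\alpha$.

We call a set or a map *definable* if it, or its graph, is globally subanalytic. We use the following standard facts [6, 7, 10].

**(S1)** Semialgebraic sets and bounded subanalytic sets are definable. So is every set described from definable sets by a first-order formula. A definable subset of $\mathbb R$ is a finite union of points and intervals.

**(S2)** A definable subset of $\mathbb R^d$ has measure zero if and only if it is nowhere dense. The image of such a set under a definable map into $\mathbb R^d$ has measure zero.

**(S3)** A definable map on an open set is of class $C^2$ on a dense open definable subset.

**(S4)** If a definable subset of $(0,\bar\alpha)\times\mathbb R^n$ has finite fibers over $(0,\bar\alpha)$, then, after reducing $\bar\alpha$, it is a finite union of graphs of definable maps on $(0,\bar\alpha)$.

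**(S5)** If $\mu:(0,\bar\alpha)\to\mathbb R$ is bounded and definable, then $s\mapsto\mu(s^q)$ extends analytically to a neighborhood of $0$ for some integer $q\ge1$. In particular, if $\mu$ is positive, there is an integer $a\ge1$ with $\mu(\alpha)>\alpha^a$ for all small $\alpha$.

As a corrector we use Steffensen's method for $H_\xi(\alpha,\cdot)$. Given $w\in\mathbb R^n$, let $h=\|H_\xi(\alpha,w)\|$, and let $J$ be the matrix with columns

$$\frac{H_\xi(\alpha,w+he_j)-H_\xi(\alpha,w)}h,\qquad j=1,\dots,n,$$

where $e_j$ are the coordinate vectors. Put

$$T_\alpha(w)=w-J^{-1}H_\xi(\alpha,w),$$

with the convention $T_\alpha(w)=w$ if $h=0$ or $J$ is singular. We write $T_\alpha^\ell$ for $\ell$ such steps.

The next lemma says that, for a suitable $\xi$, the zeros of $H_\xi$ avoid all nonsmooth and singular points, and degenerate at most like a power of $\alpha$.

**Lemma 3.1.** *Assume (A1), (A5) and at least one of (A3), (A4). There are $\xi\in\mathbb Q^n$ with $\|\xi\|\le1$, positive integers $q,b,\nu$, a number $\bar\alpha\in(0,1)$, and finitely many maps $\zeta:(0,\bar\alpha)\to\mathbb R^n$, called branches, with the following properties for $\alpha\in(0,\bar\alpha)$.*

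*(i) The zeros of $H_\xi(\alpha,\cdot)$ are the points $\zeta(\alpha)$. For each branch, $s\mapsto\zeta(s^q)$ extends analytically to a neighborhood of $0$.*

*(ii) If $\zeta$ is a branch and $\|w-\zeta(\alpha)\|\le\alpha^b$, then*

$$\|H_\xi(\alpha,w)\|\le\alpha^{-b}\|w-\zeta(\alpha)\|,\qquad\|T_\alpha(w)-\zeta(\alpha)\|\le\alpha^{-b}\|w-\zeta(\alpha)\|^2 .$$

*(iii) If $\|H_\xi(\alpha,z)\|\le\alpha^\nu$, then $\|z-\zeta(\alpha)\|\le\alpha^{b+2}$ for some branch $\zeta$.*

**Proof.** Let $K$ be the ball of Lemma 2.1, let $U$ be a larger concentric open ball, and put $\Omega=(0,1)\times U$. The graph of $F$ over $X\cap\overline U$ is compact and subanalytic, hence definable. Since $x^0\in X$, the map $\Pi$ coincides on $U$ with the projection onto $X\cap\overline U$. By (S1), $H_\xi(\alpha,z)$ is a definable function of $(\alpha,z,\xi)\in\Omega\times\mathbb R^n$. We reduce $\bar\alpha$ finitely many times below.

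*Step 1: choice of $\xi$.* Define $\Phi:\Omega\to\mathbb R^{n+1}$ by

$$\Phi(\alpha,z)=\big(\alpha,\ \alpha^{-2}H_0(\alpha,z)\big).$$

Since $H_\xi=H_0-\alpha^2\xi$, we have $H_\xi(\alpha,z)=0$ if and only if $\Phi(\alpha,z)=(\alpha,\xi)$. By (S3), $\Phi$ is $C^2$ on a dense open definable set $\Omega_0\subseteq\Omega$. Let $\Sigma$ consist of $\Omega\setminus\Omega_0$ and of the points of $\Omega_0$ at which

$$\det D\Phi=\alpha^{-2n}\det D_zH_0=0 .$$

By (S2) and Sard's theorem, the definable set $\Phi(\Sigma)$ has measure zero.

Let $E$ be the set of vectors $\xi$ for which $\{\alpha:(\alpha,\xi)\in\Phi(\Sigma)\}$ contains a nontrivial interval. This set is definable, and it has measure zero by Fubini's theorem. It is therefore nowhere dense, and we can choose a rational $\xi\notin E$ in the unit ball. By (S1), $(\alpha,\xi)\in\Phi(\Sigma)$ for only finitely many $\alpha$.

Write $H=H_\xi$. All zeros of $H(\alpha,\cdot)$ lie in $K$ by Lemma 2.1. Thus, for all small $\alpha$, every zero $z$ satisfies $(\alpha,z)\in\Omega_0$, and $D_zH(\alpha,z)$ is invertible.

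*Step 2: proof of (i).* For small $\alpha$ the zeros are isolated and form a compact set, which is nonempty by Remark 2.1. Hence they are finite in number, and (S4) gives the branches. These take values in $K$, so (S5) applies to each component. We take for $q$ a common multiple of the resulting integers.

*Step 3: proof of (ii).* Fix a branch and write $A=D_zH(\alpha,\zeta(\alpha))$. Call $\delta\in(0,1]$ admissible at $\alpha$ if $\|A^{-1}\|\le1/\delta$ and

$$(\alpha,w)\in\Omega_0,\qquad\|D_zH(\alpha,w)\|\le1/\delta,\qquad\|D_z^2H(\alpha,w)\|\le1/\delta$$

whenever $\|w-\zeta(\alpha)\|\le\delta$. By Step 1 admissible numbers exist, and every positive number below an admissible one is admissible. Their supremum is a positive bounded definable function of $\alpha$. By (S5), there is an integer $a$ such that $\delta=\alpha^a$ is admissible for all small $\alpha$ and all branches. We may assume $\delta\le1/(5\sqrt n)$, and we put $b=4a$.

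Let $\rho=\|w-\zeta(\alpha)\|\le\delta^4=\alpha^b$. Then

$$h=\|H(\alpha,w)\|\le\frac\rho\delta,\qquad\|H(\alpha,w)-A(w-\zeta(\alpha))\|\le\frac{\rho^2}{2\delta}. \tag{7}$$

This gives the first inequality in (ii). If $h=0$, then (7) yields $\delta\rho\le\rho^2/(2\delta)$, which forces $\rho=0$, and the second inequality is trivial.

Suppose that $h>0$. The segments $[w,w+he_j]$ lie within distance $\rho+h\le2\rho/\delta\le\delta$ of $\zeta(\alpha)$. Each column of $J-A$ therefore has norm at most $2\rho/\delta^2$, and

$$\|J-A\|\le2\sqrt n\,\rho/\delta^2\le\delta/2 .$$

Consequently $J$ is invertible and $\|J^{-1}\|\le2/\delta$. Using (7),

$$\|T_\alpha(w)-\zeta(\alpha)\|=\big\|J^{-1}\big[J(w-\zeta(\alpha))-H(\alpha,w)\big]\big\|\le\frac2\delta\Big(\frac{2\sqrt n}{\delta^2}+\frac1{2\delta}\Big)\rho^2\le\frac{\rho^2}{\delta^4}.$$

*Step 4: proof of (iii).* Let $\mu(\alpha)$ be the smaller of $1$ and

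$$\inf\big\{\|H(\alpha,z)\|:\ z\in K,\ \ \|z-\zeta(\alpha)\|\ge\alpha^{b+2}\text{ for all branches }\zeta\big\},$$

where $\inf\emptyset=+\infty$. The infimum is taken over a compact set containing no zero of the continuous map $H(\alpha,\cdot)$. Thus $\mu$ is positive, and it is definable. By (S5), there is an integer $\nu\ge2$ with $\mu(\alpha)>\alpha^\nu$ for small $\alpha$. A point with $\|H(\alpha,z)\|\le\alpha^\nu$ belongs to $K$ by Lemma 2.1, and (iii) follows. $\square$

Applying (ii) repeatedly, we obtain

$$\|w-\zeta(\alpha)\|\le\alpha^{b+1}\quad\Longrightarrow\quad\|T_\alpha^\ell(w)-\zeta(\alpha)\|\le\alpha^{b+2^\ell}. \tag{8}$$

The extrapolation procedure samples one branch at nodes so close to $\alpha$ that the current point is a good starting point for all of them. Such close nodes amplify the errors, but only by a power of $1/\alpha$. By (8), a fixed number of corrector steps compensates for this loss.

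**Extrapolation procedure** (data: $\alpha$, $\xi$, a point $z\in\mathbb R^n$, and an integer $m\ge2$)

1. (Nodes) Set $p=m^2$, $\ell=\lceil\log_2(m^3+m)\rceil$, $s=\alpha^{1/m}$, and
$$s_j=s\Big(1-\frac{j\,\alpha^m}{2p}\Big),\qquad a_j=s_j^m,\qquad j=0,\dots,p .$$
2. (Sampling) Compute $w^j=T_{a_j}^\ell(z)$ for $j=0,\dots,p$.
3. (Prediction) Let $P$ be the vector polynomial of degree at most $p$ with $P(s_j)=w^j$ for all $j$.
4. (Correction) Return $z^+=T^\ell_{\alpha^2}(P(s^2))$.

We say that the procedure *succeeds* if

$$\|H_\xi(\alpha^2,z^+)\|\le\alpha^{2m}\qquad\text{and}\qquad\|z^+-z\|\le\alpha^{1/(2m)}. \tag{9}$$

The procedure is defined for every input. Including the test (9), it uses at most

$$N(m)=(n+1)(m^2+2)\lceil\log_2(m^3+m)\rceil+1$$

values of $H_\xi$.

**Theorem 3.2.** *Assume (A1), (A5) and at least one of (A3), (A4). There are an integer $m\ge2$, a vector $\xi\in\mathbb Q^n$ with $\|\xi\|\le1$, and $\hat\alpha>0$ such that the extrapolation procedure succeeds whenever $\alpha<\hat\alpha$ and $\|H_\xi(\alpha,z)\|\le\alpha^m$.*

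**Proof.** Take $\xi,q,b,\nu$ from Lemma 3.1, and let $m$ be a multiple of $q$ with $m\ge\max\{\nu,2b+3\}$. There are finitely many branches, so the constants in the symbols $O(\cdot)$ below, and the thresholds on $\alpha$, can be chosen independently of $z$.

By (iii), some branch satisfies $\|z-\zeta(\alpha)\|\le\alpha^{b+2}$. Put $g(t)=\zeta(t^m)$, so that $g(s)=\zeta(\alpha)$ and $g(s^2)=\zeta(\alpha^2)$. Since $q$ divides $m$, the map $g$ extends analytically to a neighborhood of $0$. In particular, its derivatives up to order $p+1$ are bounded near $0$.

We have $|s_j-s|\le\alpha^m$ and $2^{-m}\alpha\le a_j\le\alpha$. Hence, for small $\alpha$,

$$\|z-\zeta(a_j)\|\le\alpha^{b+2}+\|g(s)-g(s_j)\|=O(\alpha^{b+2})\le a_j^{\,b+1}.$$

By (8),

$$\|w^j-g(s_j)\|\le\alpha^{m^3+m},\qquad j=0,\dots,p. \tag{10}$$

Let $Q$ be the polynomial of degree at most $p$ interpolating the exact values $g(s_j)$. The point $s^2$ and all the nodes lie in $(0,s]$. The interpolation error formula, applied to each component, gives

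$$\|Q(s^2)-g(s^2)\|=O(s^{p+1})=O(\alpha^m).$$

Distinct nodes are at least $s\alpha^m/(2p)$ apart. Thus the Lagrange basis polynomials satisfy

$$\prod_{i\ne j}\frac{|s^2-s_i|}{|s_j-s_i|}\le\Big(\frac{2p}{\alpha^m}\Big)^p=O(\alpha^{-m^3}),$$

and (10) gives $\|P(s^2)-Q(s^2)\|=O(\alpha^m)$. Since $m\ge2b+3$, for small $\alpha$ we get

$$\|P(s^2)-\zeta(\alpha^2)\|=O(\alpha^m)\le(\alpha^2)^{b+1}.$$

Now (8), with $\alpha^2$ in place of $\alpha$, yields $\|z^+-\zeta(\alpha^2)\|\le(\alpha^2)^{b+m}$. The first condition in (9) follows from (ii). Finally,

$$\|z^+-z\|\le(\alpha^2)^{b+m}+\|g(s^2)-g(s)\|+\alpha^{b+2}=O(s),$$

which is at most $\sqrt s=\alpha^{1/(2m)}$ for small $\alpha$. $\square$

## 4 Descent method

The pair $(m,\xi)$ of Theorem 3.2 is unknown, but condition (9) can be checked. The method therefore keeps a pair as long as extrapolation succeeds. After a failure it halves $\alpha$, takes the next pair from a list, and returns to the descent procedure.

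We fix a list $(m_i,\xi_i)$, $i=0,1,\dots$, of pairs formed by an integer $m_i\ge2$ and a rational vector $\xi_i$ in the closed unit ball. We require that every such pair occurs infinitely often and that $m_i\le i+2$. For example, take an enumeration $\pi_0,\pi_1,\dots$ of the pairs satisfying this inequality, and list $\pi_0;\ \pi_0,\pi_1;\ \pi_0,\pi_1,\pi_2;\dots$ The list depends only on $n$.

**Algorithm**

0. (Initial step) Choose $x^0\in X$ and $\beta,\gamma\in(0,1)$. Set $k=1$, $i=0$ and $\alpha_1=1/2$.

1. (Minimization of the gap function) Run the descent procedure with $\alpha=\alpha_k$, $\xi=\xi_i$, $u=x^{k-1}$ and $\tau=\alpha_k^{m_i}$. Call its output $z^k$.

2. (Extrapolation) Set $x^k=\Pi z^k$. Run the extrapolation procedure with data $\alpha_k,\xi_i,z^k,m_i$, obtaining $z^+$.

3. (Update) **If** the procedure succeeds,

   **then** set $z^{k+1}=z^+$, $\alpha_{k+1}=\alpha_k^2$, $k=k+1$, and go to step 2;

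   **else** set $\alpha_{k+1}=\alpha_k/2$, $i=i+1$, $k=k+1$, and go to step 1.

We study the infinite sequence $\{x^k\}$; in a computation one stops when $r(x^k)$ is small enough. Each time step 2 is entered,

$$\alpha_k\le2^{-k},\qquad\|H_{\xi_i}(\alpha_k,z^k)\|\le\alpha_k^{m_i}\le\alpha_k^2. \tag{11}$$

The bound on $H_{\xi_i}$ comes from the tolerance in step 1 or from (9).

**Theorem 4.1.** (Global convergence) *Under (A1)–(A3), the algorithm is well defined, $r(x^k)\le C_0\alpha_k\le C_02^{-k}$ for $k\ge1$, and the whole sequence $\{x^k\}$ converges to the solution of VI nearest to $x^0$.*

**Proof.** Step 1 is finite by Corollary 2.3. By (11) and Lemma 2.1,

$$r(x^k)\le C_0\alpha_k,\qquad\|x^k-x^0\|\le\operatorname{dist}(x^0,S)+4\alpha_k .$$

Thus $\{x^k\}$ is bounded, and every cluster point belongs to $S$ and lies within distance $\operatorname{dist}(x^0,S)$ of $x^0$. Since $S$ is closed and convex, there is exactly one such point. $\square$

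**Theorem 4.2.** (R-quadratic convergence) *Assume (A1) and (A5), and consider either of the following cases:*

*(a) (A2) and (A3) hold;*

*(b) at least one of (A3), (A4) holds, and step 1 uses the search procedure of Remark 2.1, or any other finite procedure meeting the tolerance.*

*Then, for every $x^0\in X$, step 1 is executed only finitely many times, and there are $x^*\in S$, $C>0$ and $\theta\in(0,1)$ such that*

$$\|x^k-x^*\|+r(x^k)\le C\,\theta^{2^k}\qquad\forall\,k. \tag{12}$$

*The number of evaluations of $F$ and of projections per iteration is bounded. In particular, an iterate with $\|x^k-x^*\|+r(x^k)\le\varepsilon$ is reached after $O(\log\log(1/\varepsilon))$ evaluations and projections as $\varepsilon\to0$. The constants depend on the problem and on the initial choices.*

**Proof.** In both cases each execution of step 1 is finite, and (11) holds.

We first show that extrapolation fails only finitely many times. Suppose otherwise. The index $i$ increases by one at each failure and at no other time, so a failure occurs with every index $i$. The pair given by Theorem 3.2 occurs infinitely often in the list, and $\alpha_k\to0$. Hence a failure occurs with this pair at an iteration with $\alpha_k<\hat\alpha$. In view of (11), this contradicts Theorem 3.2.

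Consequently there is $k_0$ such that extrapolation succeeds for all $k\ge k_0$, with a fixed pair $(m,\xi)$. This need not be the pair of Theorem 3.2, and we use only (9). Put $\lambda=\alpha_{k_0}^{1/(2m)}\in(0,1)$. For $k\ge k_0$,

$$\alpha_k=\alpha_{k_0}^{2^{k-k_0}},\qquad\|x^{k+1}-x^k\|\le\|z^{k+1}-z^k\|\le\lambda^{2^{k-k_0}}.$$

Thus $\{x^k\}$ converges to a point $x^*\in X$, and

$$\|x^k-x^*\|\le\sum_{j\ge k}\lambda^{2^{j-k_0}}\le\frac{\lambda^{2^{k-k_0}}}{1-\lambda}.$$

By Lemma 2.1, $r(x^k)\le C_0\alpha_k\le C_0\lambda^{2^{k-k_0}}$. Continuity of $r$ gives $x^*\in S$, and (12) follows with $\theta=\lambda^{2^{-k_0}}$.

The work needed to compute $z^{k_0}$ is finite and does not depend on $\varepsilon$. Each later iteration uses at most $N(m)$ evaluations of $F$ and $N(m)+1$ projections. By (12), $\log_2\log_2(1/\varepsilon)+O(1)$ iterations suffice. $\square$

**Remark 4.1.** Under (A1)–(A4), without subanalyticity, the algorithm reaches $r(x^k)\le\varepsilon$ after $O(\varepsilon^{-2}\log^3(1/\varepsilon))$ evaluations. Indeed, consider the run up to the first $k$ with $C_0\alpha_k\le\varepsilon$. Both $k$ and the integers $m_i$ used are $O(\log(1/\varepsilon))$, so the cost of extrapolation is polylogarithmic. In (6) we can take a Lipschitz constant on all of $X$, and $\psi$ is bounded on $X$ uniformly in $\alpha$ and $\xi$. Hence one descent run makes $O(m_i\alpha^{-2}\log(1/\alpha))$ line searches, each with $O(\log(1/\alpha))$ trials. The values of $\alpha$ used in step 1 decrease at least geometrically and are at least $\varepsilon/(2C_0)$. Summing gives the bound.

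**Remark 4.2.** Theorem 4.2 also applies to a multivalued operator whose resolvent is available. Let $\mathcal A$ be maximal monotone on $\mathbb R^n$, with a zero and a subanalytic graph. The map $F=I-(I+\mathcal A)^{-1}$ is monotone and Lipschitz on $X=\mathbb R^n$, and it has the same zeros as $\mathcal A$. Its graph is the image of the graph of $\mathcal A$ under the linear isomorphism $(u,v)\mapsto(u+v,v)$, so it is subanalytic. Thus $O(\log\log(1/\varepsilon))$ evaluations of the single resolvent $(I+\mathcal A)^{-1}$ give a point within $\varepsilon$ of a zero of $\mathcal A$.

## 5 Examples and lower bounds

We first show that the method of [19] has to be modified to obtain Theorem 4.2.

**Example 5.1.** Let $X$ be the closed unit disc in $\mathbb R^2$ and $F(x)=(-x_2,x_1)$. Assumptions (A1)–(A5) hold and $S=\{0\}$. Consider the method of [19] with the Euclidean norm, any parameters and $x^0\ne0$. At a point $u$ it uses

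$$y=\Pi(u-F(u)/\alpha),\qquad\varphi_\alpha(u)=\langle F(u),u-y\rangle-\frac\alpha2\|u-y\|^2 .$$

It moves to a point $u^+=(1-t)u+ty$, with $t\in(0,1]$, only if $\varphi_\alpha(u)>\frac\alpha2\|u-y\|^2$.

If $u-F(u)/\alpha\in X$, these two quantities are equal and there is no move. Otherwise $\|y\|=1$ and $\langle u,y\rangle\ge0$, so

$$\|u^+\|^2\ge(1-t)^2\|u\|^2+t^2\ge\frac{\|u\|^2}{1+\|u\|^2}.$$

Each line search therefore increases $\|u\|^{-2}$ by at most $1$. At least $\varepsilon^{-2}-\|x^0\|^{-2}$ line searches are needed to come within $\varepsilon$ of the solution.

Next we show that the order in Theorem 4.2 is optimal and that (A5) cannot be omitted. Part (a) below is a version of the classical bound on the order of root-finding methods [3], and part (b) is a bisection-type adversary argument. We include proofs for completeness.

**Proposition 5.1.** *Let $X=[-1,1]$, and let a deterministic method choose points $x_1,x_2,\ldots\in X$, each as a function of the values of $F$ at the preceding ones.*

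*(a) There is an analytic strongly monotone $F$ whose VI solution $x^*$ satisfies $|x_j-x^*|\ge2^{-2^{j+2}}$ for all $j$.*

*(b) There is a Lipschitz strongly monotone $F$ whose VI solution $x^*$ satisfies $|x_j-x^*|\ge16^{-j}$ for all $j$.*

**Proof.** (a) Put $P_j(x)=\prod_{i=1}^j(x-x_i)$, with $P_0=1$, and

$$F(x)=x+\sum_{j\ge0}\sigma_j\,8^{-j-1}P_j(x),\qquad\sigma_j\in\{-1,1\}.$$

Terms of index greater than $j$ vanish at $x_{j+1}$. The point $x_{j+1}$ is thus determined by $\sigma_0,\dots,\sigma_{j-1}$, and we can choose $\sigma_j$ so that

$$|F(x_{j+1})|\ge8^{-j-1}|P_j(x_{j+1})| .$$

The series converges uniformly on the complex disc of radius $2$. On $X$ we have $|F(x)-x|\le1/6$ and $|F'(x)-1|\le1/36$. Hence $F$ is analytic, strongly monotone and $2$-Lipschitz on $X$, and it has a zero $x^*\in X$.

Let $v_j=|F(x_j)|/32\le1$ and $V_j=2^{-8}v_1\cdots v_j$, with $V_0=2^{-8}$. We claim that $v_{j+1}\ge V_j$. This is clear if $v_{j+1}\ge v_i/2$ for some $i\le j$. Otherwise $|x_{j+1}-x_i|\ge|F(x_i)|/4=8v_i$ for all $i\le j$, and the claim follows from the choice of $\sigma_j$.

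Therefore $V_{j+1}\ge V_j^2$, and $V_j\ge2^{-2^{j+3}}$. We conclude that $|x_j-x^*|\ge v_j\ge V_{j-1}\ge2^{-2^{j+2}}$.

(b) Let $\chi(t)=\min\{1,\max\{0,2-2|t|\}\}$, $l_j=16^{-j}$ and $c_0=0$. Given $x_{j+1}$, choose $\sigma_j\in\{-1,1\}$ so that $c_{j+1}=c_j+\sigma_jl_j/8$ satisfies $|x_{j+1}-c_{j+1}|\ge l_j/8=2l_{j+1}$. Define

$$F(x)=x-\sum_{j\ge0}\sigma_j\frac{l_j}8\,\chi\Big(\frac{x-c_j}{l_j}\Big).$$

The term of index $j$ vanishes outside $I_j=[c_j-l_j,c_j+l_j]$. It is constant on the middle half of $I_j$, which contains $I_{j+1}$. Since $x_{j+1}\notin I_{j+1}$, later terms do not change $F(x_{j+1})$, so the construction is consistent.

The terms have nonzero slopes, equal to $\pm1/4$, on disjoint sets. Thus all difference quotients of $F$ lie in $[3/4,5/4]$. The point $x^*=\lim c_j$ belongs to every $I_j$ and satisfies $F(x^*)=0$. Finally, $|x_j-x^*|\ge2l_j-l_j=16^{-j}$. $\square$

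## 6 Conclusions

Adding regularization and extrapolation to the gap function descent of [19] gives convergence of the whole sequence for solvable, monotone, locally Lipschitz problems on possibly unbounded sets. For subanalytic data it also gives the optimal order $\log\log(1/\varepsilon)$ of evaluations, with no regularity assumption on the solution. With another inner solver, the same order holds for all continuous subanalytic operators on compact convex sets.

The rate is asymptotic and assumes exact arithmetic. We give no bound on the work done before the last failed extrapolation, nor on the final value of $m$. Both may be very large, especially with the search procedure, and the method has not been tested numerically. Estimating these quantities for specific problem classes, and finding a stable implementation, remain open.
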